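# A Data Rate Theorem for Uncertain Control Systems over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomar, Rungger and Zamani proved that the invariance feedback entropy is the infimum of the history-dependent data rates at which a set can be kept invariant over a noiseless channel. We extend the data rate theorem to noisy channels with feedback, again for arbitrary state and input alphabets. The critical quantity is the *fractional invariance entropy*, the exponential decay rate of the probability that the best randomized open-loop controller survives the worst disturbance. It equals the infimum of the Shannon capacities of all finite-alphabet channels, with memory allowed, over which invariance can be enforced. If many copies of the plant share a given memoryless channel of positive zero-error feedback capacity, used a variable number of times per step, then the least number of uses per copy and step tends to the entropy divided by that capacity. Over a memoryless channel whose Shannon capacity per step is below the entropy, the worst-case probability of invariance decays exponentially. The new entropy is additive, obeys a variational principle and is at most the invariance feedback entropy, and the gap can be arbitrarily large. For one plant and a prescribed family of memoryless channels we prove a dual formula that contains the noiseless theorem. Finally, we sharpen the volume bound for uncertain linear systems with compact constraints and extend it to noisy channels. For fully actuated systems with a strictly feasible convex constraint, the bound is asymptotically exact for the new entropy as the dynamics become strongly expanding.

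## 1. Introduction

This paper concerns a feedback loop whose sensor reaches the controller only through a digital channel. The plant is a difference inclusion, and its state has to remain in a given set $Q$ whatever the uncertainty does. We ask how much capacity is needed when the channel may corrupt the transmitted symbols.

For deterministic plants and noiseless channels, the answer is given by the topological feedback entropy [2] and the invariance entropy [3]. Tomar, Rungger and Zamani [1] treated uncertain plants. Their data rate theorem [1, Thm. 6] identifies the invariance feedback entropy $h_{\rm inv}$ with the infimum of the history-dependent rates of all coder-controllers that keep $Q$ invariant over a noiseless channel. Later work bounds $h_{\rm inv}$ from above for networks [4] and by finite abstractions [5], and from below by an entropy that counts input sequences [6]. Lower bounds for nonlinear plants are raised as a problem in [5]. The results on noisy channels known to us concern either boundedness of linear plants [7, 8] or stochastic plants [9]. Rate-cost tradeoffs for stochastic nonlinear plants are studied in [10].

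We prove an exact data rate theorem for noisy channels for every system admitted in [1]. Section 2 fixes notation, and Section 3 shows that $h_{\rm inv}$ cannot be the critical value. In Section 4 we define the fractional invariance entropy $h_{\rm fr}\le h_{\rm inv}$ and prove a variational principle and a product rule. Section 5 contains the main result, Theorem 3. It identifies $h_{\rm fr}$ with the infimum of the Shannon capacities that permit invariance. It also determines the cost per plant when many copies share a given memoryless channel of positive zero-error feedback capacity, and it gives an exponential strong converse for memoryless channels.

The channels that approach this infimum have memory and are built from the plant. A single plant with a prescribed channel may need more than $h_{\rm fr}$. For a prescribed family of memoryless channels with feedback, Theorem 4 expresses the least rate as a maximum over set functions. Its noiseless case is [1, Thm. 6], strengthened by a dual formula and by a converse that holds at all times along one symbol sequence. In Section 6 we improve the linear lower bound [1, Thm. 7], prove it for $h_{\rm fr}$, and establish its asymptotic tightness in every dimension for fully actuated systems with a strictly feasible convex constraint.

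Several ideas are borrowed. For a single time step, the links between fractional covers, zero-sum games, capacity and covers of products go back to Shannon [11], McEliece and Posner [12] and Lovász [13]; see also [14]. What has to be added here is a causal realization of the cover against an uncertainty that reacts to the inputs. Escape rates appear in lower bounds for deterministic plants in [15]. Using a simulated plant as a channel encoder is an idea of [8]. Lemma 5 is a worst-case relative of the index coding in [16]. The concatenation in Theorem 1 follows Furstenberg's argument on the dimension of invariant sets [17], and the duality in Theorem 4 is of Collatz–Wielandt type [18].

## 2. Notation

We write $\log$ for $\log_2$, $\#A$ for the cardinality of a set $A$, $\wp(A)$ for its power set and $1_A$ for its indicator. The set of finite words over $U$, including the empty word $\varnothing$, is $U^*$, and $|v|$ is the length of $v$. A *law* is a probability measure. Sums and differences of subsets of a Euclidean space are taken elementwise, and $\mu$ is the Lebesgue measure of that space. We use $\inf\varnothing=\infty$ and $\log 0=-\infty$.

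## 3. Motivation

A *system* is a triple $\Sigma=(X,U,F)$ of nonempty sets $X,U$ and a map $F:X\times U\rightrightarrows X$ with nonempty values. It evolves by
$$x_{t+1}\in F(x_t,u_t).$$
Every system comes with a nonempty set $Q\subseteq X$, which we suppress in the notation. The product $\Sigma_1\times\Sigma_2$ has the transition map $F_1\times F_2$ and the set $Q_1\times Q_2$. We write $\Sigma^N$ for the product of $N$ copies.

We recall the entropy of [1]. An *invariant cover* $(\mathcal A,G)$ consists of a finite cover $\mathcal A$ of $Q$ by subsets of $Q$ and a map $G:\mathcal A\to U$ with $F(A,G(A))\subseteq Q$ for all $A\in\mathcal A$. For $\mathcal S\subseteq\mathcal A^\tau$, let $P(\alpha')$ be the set of all $A$ such that $\alpha'A$ is a prefix of a word in $\mathcal S$. The set $\mathcal S$ is *spanning* if $P(\varnothing)$ covers $Q$ and $P(\alpha_0\dots\alpha_t)$ covers $F(\alpha_t,G(\alpha_t))$ for all $\alpha\in\mathcal S$ and $t<\tau-1$. Then
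$$\mathcal N(\mathcal S):=\max_{\alpha\in\mathcal S}\prod_{t=0}^{\tau-1}\#P(\alpha_0\dots\alpha_{t-1}),\qquad h_{\rm inv}(\Sigma):=\inf_{(\mathcal A,G)}\lim_{\tau\to\infty}\frac1\tau\log\min_{\mathcal S}\mathcal N(\mathcal S),$$
where the minimum runs over the spanning sets in $\mathcal A^\tau$.

A noisy channel can do with a capacity far below $h_{\rm inv}$.

**Example 1.** We adapt a standard example on fractional covers. Let $X=U=\mathbb F_2^k$ and $Q=X\setminus\{0\}$. Put $F(x,u)=Q$ if $\langle x,u\rangle=1$, and $F(x,u)=\{0\}$ otherwise. At every time the state can be any element of $Q$. Any $k-1$ inputs are orthogonal to a common nonzero vector, while the $k$ unit vectors serve all of $Q$. Hence $h_{\rm inv}=\log k$.

Now send $x$ through the channel that returns a uniformly distributed $u$ with $\langle x,u\rangle=1$, and apply this $u$. The state never leaves $Q$. Yet the channel has capacity at most $k-(k-1)=1$. ∎

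The second example shows the effect of messages of variable length. It is similar to examples in [1, 6].

**Example 2.** Let $X=\{0,1,2\}$, $Q=\{0,1\}$ and $U=\{a,b\}$. Put $F(0,a)=\{0,1\}$, $F(1,b)=\{1\}$, and $F(x,u)=\{2\}$ otherwise. In $\Sigma^N$ the zero state has $2^N$ successors, including itself, and they require distinct inputs. Thus $h_{\rm inv}(\Sigma^N)=N$. However, the state changes at most $N$ times. One bit per step to announce a change, followed when needed by the new state, gives a long-run average of one bit for all copies together. ∎

## 4. Fractional Invariance Entropy

We define the entropy through a game in which the controller receives no information, and derive its basic properties.

### 4.1. The entropy

A *disturbance* is a map $d:U^*\to X$ such that
$$d(\varnothing)\in Q,\qquad d(vu)\in F(d(v),u)\quad\text{for all }v\in U^*,\ u\in U.$$
It selects the initial state and reacts causally to the inputs. A word $v$ is *safe for* $d$ if $d(v')\in Q$ for every prefix $v'$ of $v$, including $v$ itself. For a finitely supported law $\nu$ on $U^\tau$, put
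$$p(\nu):=\min_d\nu\{v\mid v\text{ is safe for }d\},\qquad p_\tau:=\sup_\nu p(\nu).$$
The *fractional invariance entropy* is
$$h_{\rm fr}(\Sigma):=\lim_{\tau\to\infty}\frac1\tau\log\frac1{p_\tau}.\tag{1}$$
The name reflects that $1/p_\tau$ is the fractional covering number of the set of disturbances by input words.

**Lemma 1.** *The limit in (1) exists and equals the infimum over $\tau$. It is finite if and only if $p_1>0$. Moreover, $h_{\rm fr}\le h_{\rm inv}$.*

The value $p(\nu)$ can be found by dynamic programming. Let $\mathcal T$ be the set of prefixes of words in the support of $\nu$. Let $\nu(u|v)$ be the conditional probability of the letter $u$ after the prefix $v$. For $x\in X$ and $v\in\mathcal T$ with $|v|=\tau$, put $z(x,v):=1_Q(x)$. For $vu\in\mathcal T$, define recursively
$$\underline z(x,vu):=\min_{x'\in F(x,u)}z(x',vu),\qquad z(x,v):=1_Q(x)\sum_u\nu(u|v)\,\underline z(x,vu).\tag{2}$$
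By backward induction these functions take finitely many values, all in $[0,1]$, so the minima exist. The list of all the values $z(x,\cdot)$ and $\underline z(x,\cdot)$ is the *type* of $x$. There are finitely many types even when $X$ is infinite.

**Lemma 2.** *We have $p(\nu)=\min_{x\in Q}z(x,\varnothing)$.*

Lemmas 1 and 2 are proved in Appendix A.2.

### 4.2. A variational principle

The uncertainty has a mixed strategy that is good for all word lengths at once.

**Theorem 1.** *Let $h_{\rm fr}(\Sigma)<\infty$. Then $h_{\rm fr}(\Sigma)$ is the largest number $\rho$ with the following property: for every finite $\mathcal V\subseteq U^*$ there is a finitely supported law $\mathbb P$ on the disturbances such that*
$$\mathbb P\{d\mid v\text{ is safe for }d\}\le2^{-\rho|v|}\quad\text{for all }v\in\mathcal V.\tag{3}$$
*If $X$ and $U$ are finite, a single Borel law satisfies (3) with $\rho=h_{\rm fr}(\Sigma)$ and $\mathcal V=U^*$.*

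*Proof.* Write $h=h_{\rm fr}(\Sigma)$. Suppose that $\rho$ has the property. Taking for $\mathcal V$ the support of $\nu$ and averaging over $d$, we get $p(\nu)\le2^{-\rho\tau}$. Hence $\rho\le h$.

Suppose that $h$ lacks the property for some $\mathcal V$. We may remove the empty word from $\mathcal V$. The disturbances induce only finitely many sets of safe words in $\mathcal V$. The minimax theorem for matrix games therefore provides a law $\nu$ on $\mathcal V$ with
$$\sum_{v\text{ safe for }d}\nu(v)2^{h|v|}>1\quad\text{for every }d.$$
These are finitely many inequalities, so they remain true with some $\rho<h$ in place of $h$.

Let $\ell$ be the largest length in $\mathcal V$ and let $\tau>\ell$. Draw $v$ from $\nu$ and append an independent word from an almost optimal law on $U^{\tau-|v|}$. If $v$ is safe for $d$, then $v'\mapsto d(vv')$ is again a disturbance. Therefore
$$p_\tau\ge\min_d\sum_{v\text{ safe for }d}\nu(v)\,p_{\tau-|v|}.$$
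With $b:=\min_{1\le t\le\ell}2^{\rho t}p_t>0$, induction gives $p_\tau\ge b2^{-\rho\tau}$ for all $\tau$. This contradicts $\rho<h$.

If $X$ and $U$ are finite, the disturbances form a closed subset of the compact metrizable space $X^{U^*}$, and the events in (3) are both open and closed. Choose a law for the words of length at most $\ell$, and take a weak limit point as $\ell\to\infty$. ∎

In particular, every way of resolving the uncertainty at random gives a lower bound on $h_{\rm inv}$, namely the least open-loop escape rate from $Q$. No linear structure is needed.

**Example 1 (Continued).** Let $q=2^{k-1}/(2^k-1)$. Independent, uniformly distributed nonzero inputs survive each step with probability $q$. Against independent, uniformly distributed states in $Q$, no input does better. Hence $h_{\rm fr}=\log(1/q)<1$, while $h_{\rm inv}=\log k$. ∎

**Example 2 (Continued).** Every disturbance has a safe word among the $\tau+1$ words $a^ib^{\tau-i}$. Hence $p_\tau\ge1/(\tau+1)$ and $h_{\rm fr}=0$. ∎

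### 4.3. Entropy of product systems

**Theorem 2.** *For any two systems, $h_{\rm fr}(\Sigma_1\times\Sigma_2)=h_{\rm fr}(\Sigma_1)+h_{\rm fr}(\Sigma_2)$.*

*Proof.* For $\nu=\nu_1\otimes\nu_2$, both the sum and the minimum in (2) factorize, so that
$$z=z_1z_2,\qquad\underline z=\underline z_1\underline z_2.\tag{4}$$
Lemma 2 gives $p(\nu)=p(\nu_1)p(\nu_2)$, which proves "$\le$".

Disturbances $d_1,d_2$ of the factors define the disturbance $(v_1,v_2)\mapsto(d_1(v_1),d_2(v_2))$ of the product. Thus $p_\tau$ of the product is at most $p_\tau$ of either factor, which settles the case of an infinite entropy. If both entropies are finite, take a finite set of words for the product. Apply Theorem 1 to its two projections and draw $d_1,d_2$ independently. Then (3) holds with $\rho=h_{\rm fr}(\Sigma_1)+h_{\rm fr}(\Sigma_2)$, which proves "$\ge$". ∎

## 5. Capacity-Limited Feedback

We now relate $h_{\rm fr}$ to the channels over which invariance can be enforced.

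### 5.1. Channels and coder-controllers

A *channel* $\Lambda$ has finite input and output alphabets $S$ and $Y$ and transition probabilities $\Lambda(y_t\mid s_0\dots s_t,\,y_0\dots y_{t-1})$. It is *memoryless* if these have the form $\Lambda(y_t|s_t)$. We allow feedback throughout, so the sender knows the earlier outputs. For noiseless channels this is automatic.

A *code* of length $\tau$ selects each $s_t$ from a message and the earlier outputs, and estimates the message from $y_0\dots y_{\tau-1}$. The *Shannon capacity* $C(\Lambda)$ is the supremum of all $\rho\ge0$ for which there are codes with $\lceil2^{\rho\tau}\rceil$ messages whose average error probability tends to zero as $\tau\to\infty$. For a memoryless channel, $C_0(\Lambda)$ denotes the zero-error feedback capacity. The facts that we use about both capacities are stated in Appendix A.1.

A *coder-controller* over $\Lambda$ is a pair of maps
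$$s_t=\gamma(x_0\dots x_t,\,y_0\dots y_{t-1}),\qquad u_t=\delta(y_0\dots y_t).$$
A *run* is a closed-loop evolution with $x_0\in Q$ in which each channel output has positive transition probability. The coder-controller is *admissible* if all runs stay in $Q$.

A *variable-length* coder-controller $H$ may use a memoryless channel several times in one time step. The coder selects each letter from the states and outputs so far. The controller decides, from the time and the outputs so far, whether to request another use or to end the step by applying an input. We require the largest number $n_\tau(H)$ of uses in the first $\tau$ steps of a run to be finite, and put
$$L_\Lambda(\Sigma):=\inf_{H\text{ admissible}}\ \limsup_{\tau\to\infty}\frac{n_\tau(H)}\tau.$$
For the noiseless binary channel, this is the least worst-case average length of prefix-free messages. For $\Sigma^N$, one coder and one controller serve all copies.

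### 5.2. The data rate theorem

**Theorem 3.** *Consider any system $\Sigma$ with a nonempty set $Q$, and let $h=h_{\rm fr}(\Sigma)$.*

*(i) We have*
$$h=\inf_\Lambda C(\Lambda),$$
*where the infimum runs over all channels that carry an admissible coder-controller.*

*(ii) For every memoryless channel with $C_0(\Lambda)>0$,*
$$\lim_{N\to\infty}\frac{L_\Lambda(\Sigma^N)}N=\inf_{N\ge1}\frac{L_\Lambda(\Sigma^N)}N=\frac h{C_0(\Lambda)}.$$

*(iii) Let $\Lambda$ be memoryless, used once per step, with $C(\Lambda)<h$. There is $\kappa>0$ such that, for every coder-controller and every $\tau$, some disturbance makes the probability of $x_0,\dots,x_\tau\in Q$ at most $2^{1-\kappa\tau}$. If $X$ and $U$ are finite, one random disturbance does so for all coder-controllers and all $\tau$.*

The proof rests on three lemmas. The first turns a coder-controller into a code.

**Lemma 3.** *Let $h<\infty$ and let $\Lambda$ carry an admissible coder-controller. For all $\tau$ and $M$ there is a code of length $\tau$ with $M$ messages and average error probability at most $(M-1)2^{-\tau h}$.*

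*Proof.* Let $\mathcal V\subseteq U^\tau$ be the finite set of words that $\delta$ produces from $Y^\tau$. Draw $d_1,\dots,d_M$ independently from the law that Theorem 1 provides for $\mathcal V$.

To transmit message $i$, the sender simulates the closed loop with the disturbance $d_i$. Through the feedback it knows $u_0\dots u_{t-1}$, hence $x_t=d_i(u_0\dots u_{t-1})$, and hence $s_t$. The receiver computes the input word $v$ and selects the least index $j$ such that $v$ is safe for $d_j$.

By admissibility, $v$ is safe for $d_i$. For $j\ne i$, the disturbance $d_j$ is independent of $v$, so $v$ is safe for it with probability at most $2^{-\tau h}$. The expected error probability is therefore at most $(M-1)2^{-\tau h}$, and some realization of $d_1,\dots,d_M$ does at least as well. ∎

In the next two lemmas, $\nu$ is a finitely supported law on $U^\tau$ with $p:=p(\nu)>0$.

**Lemma 4.** *There is a channel with $C(\Lambda)\le\frac1\tau\log\frac1p$ that carries an admissible coder-controller.*

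*Proof.* Let $S$ be the set of types and $Y$ the set of letters occurring in $\mathcal T$. The coder sends the type of the current state, and the controller applies the letter that it receives.

The channel works in blocks of $\tau$ uses. It stores the word $v$ of its outputs in the current block and a number $b$, which is reset to $1$ at the start of each block. On input $s$ it acts as follows.

- If $b\le z(s,v)/p$, it outputs $u$ with probability $\nu(u|v)\,\underline z(s,vu)/z(s,v)$ and multiplies $b$ by $\underline z(s,vu)/z(s,v)$.
- Otherwise it outputs $u$ with probability $\nu(u|v)$ and leaves $b$ unchanged.

On histories of positive probability we have $b>0$. In the first case, therefore, $z(s,v)>0$, and the probabilities sum to one by (2). On other histories the channel is defined arbitrarily.

We show admissibility. If a block starts in $Q$, the first case applies by Lemma 2. Suppose that the first case applies at $(x,v)$, the output is $u$, and $x'\in F(x,u)$. The new value $b'$ satisfies
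$$0<b'\le\underline z(x,vu)/p\le z(x',vu)/p.$$
Thus $x'\in Q$, and the first case applies at the next use as well.

We bound the capacity. For arbitrary channel inputs, the first case yields $b'\le\underline z(s,vu)/p\le1/p$, and the second leaves $b$ unchanged. So $b\le1/p$ always. For any code and any fixed message, $b$ is the conditional probability of the outputs in the current block, given the earlier blocks, divided by their probability under $\nu$. Each output word of length $t$ consequently has probability at most $p^{-\lceil t/\tau\rceil}$ times its probability under independent $\nu$-blocks. Summing over the disjoint decoding sets, we find that a code with $M$ messages succeeds with average probability at most $p^{-\lceil t/\tau\rceil}/M$. The bound on $C(\Lambda)$ follows. ∎

The third lemma replaces the randomness of this channel by the transmission of an index.

**Lemma 5.** *Suppose that the states in $Q$ have at most $m$ types, and put $K=1+\ln m$. Then $Q$ can be kept invariant by transmitting without error one integer $j_t\ge1$ per step, in such a way that every run satisfies*
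$$\frac1\tau\sum_{t=i\tau}^{(i+1)\tau-1}\log j_t\le\frac1\tau\log\frac1p+\log K\quad\text{for all }i\ge0.\tag{5}$$

*Proof.* Fix $v\in\mathcal T$ with $|v|<\tau$. We claim that there is a finite list of letters $u^1,u^2,\dots$ such that every $x$ with $z(x,v)>0$ has an index $j$ with
$$\underline z(x,vu^j)\ge j\,z(x,v)/K.\tag{6}$$
Draw the letters independently from $\nu(\cdot|v)$. For a fixed such $x$, the random variable $\xi=\underline z(x,vu^1)/z(x,v)$ is bounded and has mean one by (2). The probability that (6) fails for every $j$ is
$$\prod_{j\ge1}\bigl(1-\Pr\{K\xi\ge j\}\bigr)\le\exp\bigl(-\mathbb E\lfloor K\xi\rfloor\bigr)<e^{-(K-1)}=\frac1m.$$
This event depends on $x$ only through its type, and only finitely many $j$ matter. A union bound proves the claim.

Fix a list for each $v$ and work in blocks of $\tau$ steps. Both sides know the input word $v$ of the current block. The coder sends the least $j$ satisfying (6), and the controller applies $u^j$. Each successor $x'$ then satisfies
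$$z(x',vu^j)\ge j\,z(x,v)/K>0,$$
and so lies in $Q$. The value of $z$ is at least $p$ at the start of a block and at most $1$ at its end. The product of the indices in a block is thus at most $K^\tau/p$, which is (5). ∎

*Proof of Theorem 3.* Suppose first that $h=\infty$, so that $p_1=0$. Uniform laws show that, for every finite set of inputs, there is a disturbance for which none of them is safe. The first input of any of our coder-controllers ranges over a finite set. Hence no admissible one exists, for $\Sigma$ or for $\Sigma^N$, and all three assertions follow. From now on let $h<\infty$.

(i) Lemma 3 gives $C(\Lambda)\ge h$ for every channel that carries an admissible coder-controller. Lemma 4 and (1) show that the infimum is at most $h$.

(ii) Write $C_0=C_0(\Lambda)$. Let $H$ be an admissible variable-length coder-controller for $\Sigma$, and put $n=n_\tau(H)$. By Fact A there is a law $\omega$ on $Y$ that gives mass at least $2^{-C_0}$ to the set of possible outputs of each letter. Draw $n$ independent symbols from $\omega$ and hand them to the controller as it requests them. Record its first $\tau$ inputs, or a fixed word if it requests more than $n$ symbols. This defines a finitely supported law on $U^\tau$.

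Fix a disturbance. At each request, the letter that the coder would send is determined by the earlier symbols. The next symbol is a possible output for that letter with conditional probability at least $2^{-C_0}$. As long as this happens we follow a run, so there are at most $n$ requests. The recorded word is therefore safe with probability at least $2^{-nC_0}$. By Lemma 1,
$$2^{-nC_0}\le p_\tau\le2^{-\tau h}.$$
Thus $L_\Lambda(\Sigma)\ge h/C_0$. Applied to $\Sigma^N$, this and Theorem 2 give $L_\Lambda(\Sigma^N)\ge Nh/C_0$.

For the upper bound, fix $\nu$ with $p=p(\nu)>0$ and with $m$ types, and fix $0<C'<C_0$. By (4), the law $\nu^{\otimes N}$ has value $p^N$ and at most $m^N$ types. Lemma 5 provides indices for $\Sigma^N$ whose logarithms average over each block to at most
$$a_N:=\frac N\tau\log\frac1p+\log(1+N\ln m).$$
To transmit $j$, put $\ell=\lfloor\log j\rfloor$. First send $\ell+1$ by the prefix code of Fact C, using two letters with disjoint sets of possible outputs. Then send the $\ell$ binary digits of $j$ that follow its leading one, by a zero-error code from Fact A. This takes at most
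$$\frac{\log j}{C'}+2\log(1+\log j)+1+b$$
uses, where $b$ depends only on $\Lambda$ and $C'$. By concavity,
$$L_\Lambda(\Sigma^N)\le\frac{a_N}{C'}+2\log(1+a_N)+1+b.\tag{7}$$
Hence $\limsup_NL_\Lambda(\Sigma^N)/N\le\frac1{\tau C'}\log\frac1p$. Optimize over $\tau$ and $\nu$, and let $C'\to C_0$.

(iii) Choose $C(\Lambda)<\rho<h$ and take $\omega$ from Fact B. Fix a coder-controller and $\tau$. Under a disturbance $d$, each $s_t$ is a function of the earlier outputs. The logarithm of the likelihood ratio of the outputs with respect to $\omega^{\otimes\tau}$ is therefore
$$I=\sum_{t<\tau}\log\frac{\Lambda(y_t|s_t)}{\omega(y_t)}.$$
The summands are almost surely bounded by a constant of the channel and have conditional means at most $C(\Lambda)$. The Azuma–Hoeffding inequality gives $\Pr\{I>\rho\tau\}\le2^{-\kappa_1\tau}$, where $\kappa_1>0$ depends only on $\Lambda$ and $\rho$. Let $v(y)$ be the input word produced from $y\in Y^\tau$. The probability of staying in $Q$ is at most
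$$2^{-\kappa_1\tau}+2^{\rho\tau}\,\omega^{\otimes\tau}\{y\mid v(y)\text{ is safe for }d\}.$$
Average over the law that Theorem 1 provides for the words $v(y)$. The second term becomes at most $2^{-(h-\rho)\tau}$, so $\kappa=\min\{\kappa_1,h-\rho\}$ works. For finite $X$ and $U$, use the single law of Theorem 1. ∎

For finite $Q$, the entropy also determines the bit rate of a single plant up to a small error.

**Corollary 1.** *Let $Q$ be finite, let $\Lambda$ be the noiseless binary channel, and put $a=h_{\rm fr}(\Sigma)+\log(1+\ln\#Q)$. Then*
$$h_{\rm fr}(\Sigma)\le L_\Lambda(\Sigma)\le a+2\log(1+a)+1.$$

*Proof.* The lower bound is part of Theorem 3(ii). For this channel, (7) holds with $C'=1$ and $b=0$. Take $N=1$, use $m=\#Q$ in Lemma 5, and optimize over $\tau$ and $\nu$. ∎

**Example 1 (Continued).** After every history at least $k$ different inputs must be available, so some binary message has length at least $\log k$. Hence $L_\Lambda(\Sigma)-h_{\rm fr}(\Sigma)\ge\log\log\#Q-1$. The double logarithm in Corollary 1 cannot be removed, and the limit in Theorem 3(ii) is needed. ∎

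### 5.3. Prescribed channels

We return to one plant and to the history-dependent rate of [1]. Let $\mathcal K$ be a nonempty family of memoryless channels, each with a price $c(\Lambda)\in[0,\infty)$, for instance its capacity. A coder-controller $H$ *over* $\mathcal K$ selects $\Lambda_t\in\mathcal K$ as a function of the earlier outputs and uses it once at time $t$. Its rate is
$$R(H):=\limsup_{\tau\to\infty}\ \max_{\text{runs}}\frac1\tau\sum_{t<\tau}c(\Lambda_t).$$

In the *noiseless case*, $\mathcal K$ consists of the noiseless channels with $k=1,2,\dots$ letters, priced at $\log k$. A coder-controller of [1] uses at each step the noiseless channel on its possible successor symbols. Conversely, one that uses finitely many channels of this family is a coder-controller in the sense of [1], with no larger rate.

A *move* for $E\subseteq Q$ consists of a channel $\Lambda\in\mathcal K$, sets $A_s\subseteq Q$ ($s\in S$) that cover $E$, and inputs $u_y$ ($y\in Y$) such that
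$$E_y:=\bigcup_{s:\,\Lambda(y|s)>0}F(A_s,u_y)\subseteq Q\quad\text{for all }y.$$
A *certificate of level* $\rho$ is a function $\phi:\wp(Q)\to[0,1]$ with $\phi(\varnothing)=0$ and $\phi(Q)=1$ such that, for every $E\subseteq Q$ and every move for $E$,
$$2^{c(\Lambda)}\max_y\phi(E_y)\ge2^\rho\phi(E).\tag{8}$$

**Theorem 4.** *Suppose that there is an admissible coder-controller over $\mathcal K$. Then*
$$\inf_{H\text{ admissible}}R(H)=\max\{\rho\mid\text{there is a certificate of level }\rho\},$$
*and the infimum may be restricted to periodic $H$ that use finitely many channels. Denote the common value by $\rho^*$. Every admissible $H$ has an infinite output sequence, each prefix of which occurs in a run, along which $\sum_{t<\tau}c(\Lambda_t)\ge\tau\rho^*$ for all $\tau$. In the noiseless case, $\rho^*=h_{\rm inv}(\Sigma)$.*

*Proof.* For bounded $\phi\ge0$ with $\phi(\varnothing)=0$, let $(T\phi)(E)$ be the infimum of the left side of (8) over the moves for $E$. The first step of an admissible coder-controller is a move for $Q$, and a move for $E$ is a move for each subset of $E$. So $T\phi$ is bounded, increases with $E$, and vanishes at $\varnothing$. The operator $T$ preserves order and is positively homogeneous.

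Let $e$ be the indicator of the nonempty sets and put $r_\tau=(T^\tau e)(Q)$. Then $e\le T^\tau e\le r_\tau e$, so $r_\tau$ is submultiplicative. Define $\rho^*:=\inf_\tau\frac1\tau\log r_\tau$.

*Achievability.* Let $\rho>\rho^*$ and choose $\tau$ with $r_\tau<2^{\rho\tau}$. Unfolding the infima in $T^\tau e$ gives a finite tree of moves. Its nodes are output words $\zeta$ of length at most $\tau$. They carry sets $E(\zeta)$, where $E(\varnothing)=Q$ and $E(\zeta y)$ is the set $E_y$ of the move chosen for $E(\zeta)$. The accumulated price $c(\zeta)$ is below $\rho\tau$ whenever $E(\zeta)\ne\varnothing$. Let the coder send an $s$ with $x_t\in A_s$, let the controller apply $u_y$, and restart after $\tau$ steps. This is admissible and has rate at most $\rho$.

*Existence of a certificate.* For $i\ge1$ put
$$\theta_i=2^{\rho^*-1/\sqrt i},\qquad g_i=\max_{0\le t\le i}\theta_i^{-t}T^te.$$
Then $g_i\le\max\{e,\theta_i^{-1}Tg_i\}$ and $g_i(Q)\ge\theta_i^{-i}r_i\ge2^{\sqrt i}$. The functions $\phi_i=g_i/g_i(Q)$ take values in $[0,1]$ and satisfy
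$$T\phi_i\ge\theta_i\bigl(\phi_i-2^{-\sqrt i}\bigr).$$
By Tychonoff's theorem they have a cluster point for pointwise convergence. Each inequality (8) involves finitely many sets, so the cluster point is a certificate of level $\rho^*$.

*Converse.* Let $H$ be admissible and let $\phi$ be a certificate of level $\rho$. For an output word $\zeta$ of length $t$, let $E_H(\zeta)$ consist of the states $x_t$ of runs with these outputs. Let $A_s$ consist of the states $x_t$ of such runs in which the coder then sends $s$. With $u_y=\delta(\zeta y)$, this is a move for $E_H(\zeta)$, and $E_y=E_H(\zeta y)$. Starting from $Q$, choose at each step an output that attains the maximum in (8). Each prefix $\zeta$ so obtained satisfies
$$2^{c(\zeta)}\phi(E_H(\zeta))\ge2^{\rho|\zeta|}.$$
It therefore occurs in a run and has price at least $\rho|\zeta|$. This proves all assertions except the last.

*The noiseless case.* In a spanning set $\mathcal S\subseteq\mathcal A^\tau$, the family $P(\varnothing)$ with the inputs given by $G$ is a move for $Q$. Likewise, $P(\alpha_0\dots\alpha_t)$ is a move for $F(\alpha_t,G(\alpha_t))$. Following the certificate as above gives $\mathcal N(\mathcal S)\ge2^{\tau\rho^*}$, so $h_{\rm inv}\ge\rho^*$.

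For the reverse inequality, take the tree constructed for $\rho>\rho^*$ and discard the nodes with empty sets. Give each node the weight $w(\zeta)=2^{\rho|\zeta|-c(\zeta)}$. The root has weight $1$ and the leaves have weight above $1$. For nonempty $E\subseteq Q$, choose a non-leaf node of least weight whose set contains $E$. Let $V(E)\le1$ be its weight and let $P_E$ be the family of nonempty sets $A_s$ in its move. Then $V(E(\zeta))\le w(\zeta)$ for every node, including the leaves.

Let $\mathcal A$ consist of all nonempty sets $A_s$ in the tree. Among the inputs paired with $A$ in the tree, let $G(A)$ minimize $V(F(A,u))$. Then $(\mathcal A,G)$ is an invariant cover. A move with $k$ letters multiplies the weight by $2^\rho/k$, so
$$\#P_E\cdot V\bigl(F(A,G(A))\bigr)\le2^\rho V(E)\quad\text{for all }A\in P_E.$$
The words of length $t$ with $\alpha_0\in P_Q$ and $\alpha_{i+1}\in P_{F(\alpha_i,G(\alpha_i))}$ form a spanning set $\mathcal S$. Multiplying the inequalities gives $\mathcal N(\mathcal S)\le2^{\rho t}/\min_\zeta w(\zeta)$. Hence $h_{\rm inv}\le\rho$. ∎

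If no admissible coder-controller exists in the noiseless case, there is no invariant cover and $h_{\rm inv}=\infty$. So Theorem 4 recovers [1, Thm. 6] in full. It also shows that every valid lower bound on a finite $h_{\rm inv}$ follows from a one-step inequality of the form (8).

## 6. Uncertain Linear Control Systems

Let $X=\mathbb R^n$, let $U\subseteq\mathbb R^{n'}$ be nonempty, and let
$$F(x,u)=Ax+Bu+W,\tag{9}$$
where $W$ is nonempty and bounded and $Q$ is compact. For nonempty compact sets $Q_1,W_1\subseteq\mathbb R^{n_1}$ define
$$\beta(Q_1,W_1):=\inf\left\{\frac{\mu(D+W_1)}{\mu(D)}\;\middle|\;D\text{ compact},\ \mu(D)>0,\ D+W_1\subseteq Q_1\right\}.$$

### 6.1. A lower bound for all channels

**Theorem 5.** *Consider (9). Let $\pi:\mathbb R^n\to\mathbb R^{n_1}$ be linear and onto, with $n_1\ge1$ and $\pi A=A_1\pi$ for an invertible matrix $A_1$. Put $Q_1=\pi Q$ and $W_1=\operatorname{cl}\pi W$, and assume $\mu(W_1)<\mu(Q_1)$. Then*
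$$h_{\rm fr}(\Sigma)\ge\log\bigl(|\det A_1|\,\beta(Q_1,W_1)\bigr)\ge\log\frac{|\det A_1|\,\mu(Q_1)}{\bigl(\mu(Q_1)^{1/n_1}-\mu(W_1)^{1/n_1}\bigr)^{n_1}}.\tag{10}$$

*Proof.* Consider the projected system $(x,u)\mapsto A_1x+\pi Bu+\pi W$ with the set $Q_1$. Each of its disturbances lifts recursively to a disturbance of $\Sigma$. A word that is safe for the lift is safe for the projection. It therefore suffices to bound $p(\nu)$ for the projected system.

By backward induction, the functions (2) of that system are upper semicontinuous. For $r>0$, the sets
$$E=\{x\mid z(x,vu)\ge r\}\subseteq Q_1,\qquad D=\{x\mid x+W_1\subseteq E\}$$
are compact, and $\mu(D)\le\mu(E)/\beta$ with $\beta=\beta(Q_1,W_1)$. Since $E$ is closed,
$$\{x\mid\underline z(x,vu)\ge r\}=A_1^{-1}(D-\pi Bu).$$
Integration over $r$ yields
$$\int\underline z(x,vu)\,dx\le\frac1{|\det A_1|\,\beta}\int z(x,vu)\,dx.$$
Using (2) $\tau$ times and then Lemma 2, we obtain
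$$p(\nu)\,\mu(Q_1)\le\int z(x,\varnothing)\,dx\le\bigl(|\det A_1|\,\beta\bigr)^{-\tau}\mu(Q_1).$$
This proves the first inequality. For every $D$ in the definition of $\beta$, the Brunn–Minkowski inequality and $\mu(D+W_1)\le\mu(Q_1)$ give
$$\left(\frac{\mu(D)}{\mu(D+W_1)}\right)^{1/n_1}\le1-\left(\frac{\mu(W_1)}{\mu(Q_1)}\right)^{1/n_1},$$
which proves the second. ∎

For the projection associated with an $A$-invariant splitting, the last expression in (10) is the bound on $h_{\rm inv}$ in [1, Thm. 7]. By Theorem 3(i), both expressions bound the capacity of every channel that permits invariance. The middle one can be much larger.

**Example 3.** Let $A$ be a nonzero multiple of the quarter turn of $\mathbb R^2$, so that it has no invariant line. Let $Q=[0,1]^2$ and $W=[0,1-\eta]\times\{0\}$ with $0<\eta<1$. The bound of [1] is $\log|\det A|$. If $D+W\subseteq Q$, each nonempty horizontal section of $D$ has measure at most $\eta$ and gains at least $1-\eta$ when $W$ is added. Hence $\beta(Q,W)\ge1/\eta$, and Theorem 5 improves the bound by at least $\log(1/\eta)$ bits. ∎

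### 6.2. Tightness of the lower bound

The constant $\beta$ is the best one that depends only on $Q$ and $W$, in the following sense.

**Theorem 6.** *In (9), let $B=\mathrm{id}$ and $U=\mathbb R^n$. Let $Q$ be compact and convex, let $W$ be compact, and suppose that $\{x\mid x+W\subseteq Q\}$ has nonempty interior. Put $\beta=\beta(Q,W)$. For every $\varepsilon>0$ there is $r>0$ such that every invertible $A$ with $\|A^{-1}\|\le r$ satisfies*
$$\log(|\det A|\,\beta)\le h_{\rm fr}(\Sigma)\le\limsup_{N\to\infty}\frac{h_{\rm inv}(\Sigma^N)}N\le\log(|\det A|\,\beta)+\varepsilon.$$

*Proof.* The set $Q$ contains the sum of $W$ and a ball, so $\mu(W)<\mu(Q)$ and $\beta<\infty$. The first inequality is Theorem 5. The second follows from Lemma 1 and Theorem 2.

For the third, choose $D_0$ in the definition of $\beta$ with ratio below $2^\varepsilon\beta$. Let $D_1$ be a closed ball in the convex set $\{x\mid x+W\subseteq Q\}$. For $0<\eta<1$ put
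$$D=(1-\eta)D_0+\eta D_1,\qquad E=D+W\subseteq Q.$$
The interior of $D$ contains a translate of $(1-\eta)D_0$, and $E$ lies in an $O(\eta)$-neighborhood of the compact set $D_0+W$. We can thus fix $\eta$ so that $\mu(E)<2^\varepsilon\beta\,\mu(\operatorname{int}D)$. Since $E$ is compact, the same inequality holds for $E-A^{-1}D$ in place of $E$ once $\|A^{-1}\|$ is small enough. For such $A$,
$$\frac{\mu(\operatorname{int}D)}{\mu(D-AE)}>q:=\frac1{2^\varepsilon|\det A|\,\beta}.$$

Let $U_0=(D-AE)\cap\sigma\mathbb Z^n$. As $\sigma\to0$, we have $\limsup\sigma^n\#U_0\le\mu(D-AE)$. Every translate of $D$ contains at least $\sigma^{-n}(\mu(\operatorname{int}D)-o(1))$ lattice points, uniformly in the translation. Hence, for small $\sigma$, each $x\in E$ has at least $q\,\#U_0$ inputs $u\in U_0$ with $Ax+u\in D$. Call these inputs good for $x$. They satisfy $F(x,u)\subseteq E$.

Put $m=2^{\#U_0}$. According to the good inputs of their components, the states in $E^N$ fall into at most $m^N$ classes. Draw $k=\lfloor q^{-N}N\ln m\rfloor+1$ elements of $U_0^N$ independently and uniformly. For a given class, the probability that none is good in every component is at most $e^{-kq^N}<m^{-N}$. Thus $E^N$ is covered by at most $k$ cells, each of which is steered into $E^N$ by one input.

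Since $Q$ is compact and $D$ has interior points, finitely many further cells with this property cover $Q^N$. Together the cells form an invariant cover. The further cells are needed only at time zero, so $h_{\rm inv}(\Sigma^N)\le\log k$. Finally, $\frac1N\log k\to\log(1/q)$. ∎

If $Q$ is a convex body and $W=\lambda Q$ with $0\le\lambda<1$, the choice $D=(1-\lambda)Q$ shows that the two bounds in (10) coincide for $\pi=\mathrm{id}$. In this case the bound of [1] itself is asymptotically attained, in the sense of Theorem 6, in every dimension.

## Appendix A

### A.1. Facts from information theory

Let $\Lambda$ be a memoryless channel with finite alphabets.

**Fact A** [11]. We have $C_0(\Lambda)>0$ if and only if two input letters have disjoint sets of possible outputs. In that case
$$2^{-C_0(\Lambda)}=\min_\sigma\max_y\sigma\{s\mid\Lambda(y|s)>0\}=\max_\omega\min_s\omega\{y\mid\Lambda(y|s)>0\},$$
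where $\sigma$ and $\omega$ range over the laws on $S$ and $Y$. The second equality is the minimax theorem. For each $0<C'<C_0(\Lambda)$ there is a constant $b$ such that, for every $\ell$ known to both sides, $\ell$ bits can be sent with feedback and without error in at most $\ell/C'+b$ uses.

**Fact B** [19, Thm. 4.5.1]. There is a law $\omega$ on $Y$ such that
$$\sum_y\Lambda(y|s)\log\frac{\Lambda(y|s)}{\omega(y)}\le C(\Lambda)\quad\text{for every }s.$$
The cited result concerns the capacity without feedback, which equals $C(\Lambda)$ by [11].

**Fact C** [20]. The positive integers have a binary prefix code in which $i$ has length $2\lfloor\log i\rfloor+1$.

### A.2. Remaining proofs

*Proof of Lemma 1.* If $v$ is safe for $d$, then $v'\mapsto d(vv')$ is a disturbance. Concatenating independent words therefore gives $p_{\tau+\tau'}\ge p_\tau p_{\tau'}$. Passing to the first letter gives $p_\tau\le p_1$. If $p_1=0$, all terms in (1) are infinite. Otherwise all are finite, and Fekete's lemma applies.

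Let $\mathcal S\subseteq\mathcal A^\tau$ be spanning. Draw $\alpha_t$ uniformly from $P(\alpha_0\dots\alpha_{t-1})$ and apply $G(\alpha_t)$. Each $\alpha\in\mathcal S$ is drawn with probability at least $1/\mathcal N(\mathcal S)$. Given $d$, the spanning property lets us choose $\alpha\in\mathcal S$ successively so that
$$d\bigl(G(\alpha_0)\dots G(\alpha_{t-1})\bigr)\in\alpha_t\quad\text{for all }t<\tau.$$
Its input word is safe for $d$. Hence $p_\tau\ge1/\mathcal N(\mathcal S)$, and $h_{\rm fr}\le h_{\rm inv}$ follows. ∎

*Proof of Lemma 2.* Fix $d$ and draw a word from $\nu$. For $v\in\mathcal T$, let $q(v)$ be the conditional probability, given the prefix $v$, that $d$ takes a value in $Q$ at every prefix of length at least $|v|$. Then $q(v)=1_Q(d(v))$ if $|v|=\tau$, and otherwise
$$q(v)=1_Q(d(v))\sum_u\nu(u|v)\,q(vu).$$
Backward induction gives $q(v)\ge z(d(v),v)$. Equality holds if each $d(vu)$ with $vu\in\mathcal T$ minimizes $z(\cdot,vu)$ on $F(d(v),u)$. Such a disturbance exists for every initial state in $Q$. Taking $v=\varnothing$ proves the lemma. ∎
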